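# Does cross-validation need completeness? Tikhonov regularization in nonidentified IV regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

When completeness fails, a sufficiently penalized Tikhonov estimator converges to the best approximation of the structural function. We ask whether this remains true when the penalty is chosen by $V$-fold cross-validation of the moment criterion, with the search extending down to the noise level. We answer the question for the kernel estimator of the nonparametric IV regression with a common bandwidth, under moment, smoothness, and bandwidth conditions. The estimator converges to the best approximation if and only if there are fewer instruments than regressors, or the unidentified directions do not help to predict the outcome. Otherwise, it has no limit in $L_2$ when the two dimensions are equal, and with more instruments than regressors it converges to a point of the identified set that is pulled toward the ordinary regression. Thus, with at least as many instruments as regressors, completeness is necessary and sufficient for consistency under unrestricted endogeneity.

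Keywords: completeness condition, cross-validation, nonparametric IV regression, Tikhonov regularization, many instruments.

JEL Classifications: C14, C26

## 1 Introduction

The nonparametric IV regression is a linear inverse problem
$$K\varphi=r,$$
in which both $K$ and $r$ are estimated. If the completeness condition fails, $K$ has a null space $\mathcal N(K)$ and the equation has many solutions. Babii and Florens (2024) show that regularized estimators nevertheless converge. Their limit is the *best approximation* $\varphi_1$, the projection of $\varphi$ on $\mathcal N(K)^\perp$. It equals $\varphi$ when $\varphi$ satisfies a source condition, so completeness appears to be dispensable.

These results concern a nonrandom penalty that is large relative to the noise level $\delta_n$. In practice the penalty is often cross-validated. All solutions fit the population moments equally well, so one might expect validation to have no influence on which of them is estimated. This paper asks which solution, if any, the cross-validated estimator converges to.

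We study the kernel estimator of Babii and Florens, with $p$ regressors, $q$ instruments, and one bandwidth. The penalty minimizes the held-out moment criterion over $[c_0\delta_n,1]$. The answer involves a function $\mu\in\mathcal N(K)$, which vanishes exactly when no element of the null space improves the prediction of the outcome by $\varphi_1$. Under Assumptions 3.1 and 3.2 below, the limits are as follows.

| | $\mu=0$ (includes completeness) | $\mu\neq0$ |
|---|---|---|
| $p>q$ | $\varphi_1$ | $\varphi_1$ |
| $p=q$ | $\varphi_1$ | no limit in $L_2$ |
| $p<q$ | $\varphi_1$ | an explicit solution other than $\varphi_1$ |

The reason is that the squared norm of a sample moment contains diagonal terms. They add $\delta_n$ times the least-squares loss to the criterion. This is asymptotically negligible off the identified set, but it breaks ties on it. When $p\le q$, validation rewards penalties small enough to let the confounded regression into the null space. When $p>q$, the noise in the estimated operator acts as a larger penalty and prevents this.

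**Contribution and related literature.** The results bear on three lines of work. First, convergence to a minimum-penalty solution without completeness is established by Florens, Johannes, and Van Bellegem (2011), Chen and Pouzo (2012), Bennett et al. (2023), Babii and Florens (2024), and Baquet and Van Bever (2026). Lin and Syrgkanis (2026) show that the choice of solution matters for policy. The convergence results prescribe the penalty. We describe the estimator at the boundary $\alpha_n\asymp\delta_n$, where the bound of Babii and Florens no longer tends to zero, and show that cross-validation can drive the penalty there.

Second, data-driven tuning in identified models is studied by Centorrino (2014) and Chen, Christensen, and Kankanala (2025). Validating predictions of the outcome is known to be unsuitable under endogeneity; see also Peysakhovich and Eckles (2018). A natural remedy is to validate the moments, as Zhang et al. (2023) and Beyhum, Lapenta, and Lavergne (2025) do for other estimators. We determine exactly when this remedy works for the kernel estimator. We know of no earlier result of this kind for a noninjective operator.

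Third, the two mechanisms have precedents. The effect of diagonal terms on a criterion with many moments is analyzed by Han and Phillips (2006). It underlies the drift of two-stage least squares toward least squares; see Bekker (1994), Chao and Swanson (2005), and, for a nonparametric treatment, van der Laan, Kallus, and Bibaut (2025). That many noisy regressors act as a ridge penalty is known from Bartlett et al. (2020) and Kobak, Lomond, and Sanchez (2020). What is new here is their interaction with validation and with the null space, and the resulting necessary and sufficient condition.

Section 2 describes the relevant points of the identified set. Section 3 treats penalties of order $\delta_n$, Section 4 treats cross-validation, and Section 5 concludes. The proofs are in the Appendix.

## 2 Identification

Consider
$$Y=\varphi(Z)+U,\qquad \mathbb E[U|W]=0,$$
where $(Z,W)\in[0,1]^p\times[0,1]^q$ has a bounded density $f_{ZW}$. Put $\mathcal E=L_2([0,1]^p)$ and $\mathcal H=L_2([0,1]^q)$, and let $\varphi\in\mathcal E$. Then $K\varphi=r$, where
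$$(K\phi)(w)=\int\phi(z)f_{ZW}(z,w)\,dz,\qquad r(w)=\mathbb E[Y|W=w]f_W(w).$$
Completeness means $\mathcal N(K)=\{0\}$. Let $P_0$ be the orthogonal projection on $\mathcal N(K)$. The best approximation is $\varphi_1=\varphi-P_0\varphi$, and the identified set is $I_0=\varphi_1+\mathcal N(K)$.

Let $m(z)=\mathbb E[Y|Z=z]$ be the ordinary regression, and put
$$R(\phi)=\mathbb E(Y-\phi(Z))^2,\qquad D(\phi)=f_Z\,(m-\phi),\qquad \mu=P_0D(\varphi_1).$$
Then
$$R(\phi+v)=R(\phi)-2\langle D(\phi),v\rangle+\langle f_Zv,v\rangle. \tag{1}$$
Hence $\mu=0$ if and only if $\varphi_1$ is a best predictor of $Y$ within $I_0$. When $\varphi=\varphi_1$, this says that $\mathbb E[Uv(Z)]=0$ for all $v\in\mathcal N(K)$. In words, the regressor is exogenous in every direction that the instrument misses.

For $c>0$, let $\varphi^c$ minimize $R(\phi)+c\|\phi\|^2$ over $I_0$. With $M=P_0f_ZP_0$, the first-order condition and its solution are
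$$P_0\big(D(\varphi^c)-c\varphi^c\big)=0,\qquad \varphi^c=\varphi_1+(cI+M)^{-1}\mu. \tag{2}$$
By (1), $R(\varphi^c)=R(\varphi_1)-\langle\mu,(2cI+M)(cI+M)^{-2}\mu\rangle$. If $\mu\ne0$, it follows that $R(\varphi^c)$ is strictly increasing in $c$, and (2) gives $\|\varphi^c\|>\|\varphi_1\|$.

**Example 2.1** (Uniform regressor). *If $Z$ is uniform, then $\varphi^c=\varphi_1+P_0m/(1+c)$. As $c\downarrow0$, the unidentified component is copied from the ordinary regression.*

**Example 2.2** (A smooth design). *Let $p=1$ and $f_{ZW}(z,w)=1+\frac12\cos(\pi z)\cos(\pi w_1)$. Let $\varphi(z)=\cos(\pi z)$ and $U=\cos(2\pi Z)+\varepsilon$, with $\varepsilon$ standard normal and independent of $(Z,W)$. Then $\varphi$ is an eigenfunction of $K^*K$ with a positive eigenvalue. It therefore equals $\varphi_1$ and satisfies source conditions of all orders. Nevertheless, $\mu(z)=\cos(2\pi z)\neq0$.*

## 3 Regularization at the Noise Level

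Following Babii and Florens (2024), Section 3.3.2, put
$$\hat r(w)=\frac1{nh_n^q}\sum_{i=1}^nY_i\,k_w\Big(\frac{W_i-w}{h_n}\Big),\qquad \hat f_{ZW}(z,w)=\frac1{nh_n^{p+q}}\sum_{i=1}^nk_z\Big(\frac{Z_i-z}{h_n}\Big)k_w\Big(\frac{W_i-w}{h_n}\Big).$$
Let $\hat K:\mathcal E\to\mathcal H$ have kernel $\hat f_{ZW}$. The Tikhonov estimator and the noise level are
$$\hat\varphi_\alpha=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r,\qquad \delta_n=\frac{\int k_w^2}{nh_n^q}.$$

**Assumption 3.1.** *(i) $(Y_i,Z_i,W_i)_{i=1}^n$ are i.i.d. from the model of Section 2; (ii) $f_Z$ and $f_W$ are bounded away from zero; (iii) the functions $f_{ZW}(\cdot,w)$ lie in a fixed Hölder ball of order $s>0$ on $[0,1]^p$; (iv) $\mathbb E[Y^4|Z,W]$ is bounded, and $\mathrm{Var}(Y|Z,W)$ is bounded away from zero.*

**Assumption 3.2.** *(i) $k_z$ and $k_w$ are even Schwartz functions that integrate to one; (ii) $nh_n^{2s+q}=O(1)$ and $nh_n^{p+q+\min(p,q)}\to\infty$.*

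The first bandwidth condition says that the squared smoothing bias is $O(\delta_n)$. The two conditions are compatible when $2s>p+\min(p,q)$. For instance, with $s=2$ and $p+q\le3$, they allow Gaussian kernels and $h_n\asymp n^{-1/5}$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and fix $c>0$.*

1. *If $p>q$, then $\|\hat\varphi_{c\delta_n}-\varphi_1\|\xrightarrow{p}0$.*
2. *If $p<q$, then $\|\hat\varphi_{c\delta_n}-\varphi^c\|\xrightarrow{p}0$.*
3. *If $p=q$, then for every $\epsilon>0$ there is $\eta>0$ such that, for every finite-dimensional subspace $E\subset\mathcal E$,*
$$\limsup_{n\to\infty}\ \Pr\Big(\inf_{0<\alpha\le c\delta_n}\mathrm{dist}(\hat\varphi_\alpha,E)\le\eta\Big)\le\epsilon .$$

Informally, $\hat K$ is a noisy matrix with $h_n^{-q}$ rows and $h_n^{-p}$ columns, and the three cases correspond to a wide, a tall, and a square matrix. In the square case the estimator keeps a nonvanishing amount of noise, spread over more and more directions. This happens with or without completeness, so it matters whether cross-validation avoids such penalties.

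## 4 Cross-Validation

Fix $V\ge2$ and split the sample into $V$ folds of equal size. Compute $(\hat K_k,\hat r_k)$ from fold $k$ and $\hat\varphi^{-k}_\alpha$ from the other folds, always with bandwidth $h_n$. Put
$$CV(\alpha)=\frac1V\sum_{k=1}^V\big\|\hat r_k-\hat K_k\hat\varphi_\alpha^{-k}\big\|^2 .$$
Let $\hat\alpha$ be a measurable minimizer over $[a_n,1]$, where $0<a_n\to0$. The cross-validated estimator $\hat\varphi_{\hat\alpha}$ is computed from the full sample.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $a_n=c_0\delta_n$ for some $c_0>0$.*

1. *If $p>q$ or $\mu=0$, then $\|\hat\varphi_{\hat\alpha}-\varphi_1\|\xrightarrow{p}0$.*
2. *If $p<q$ and $\mu\ne0$, then $\hat\alpha/\delta_n\xrightarrow{p}c_0$ and $\|\hat\varphi_{\hat\alpha}-\varphi^{c_0}\|\xrightarrow{p}0$, where $\varphi^{c_0}\neq\varphi_1$.*
3. *If $p=q$ and $\mu\ne0$, then $\Pr(\hat\varphi_{\hat\alpha}\in\mathcal C)\to0$ for every compact $\mathcal C\subset\mathcal E$. In particular, no subsequence converges in distribution in $\mathcal E$.*

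In Example 2.2 with $q=1$, the cross-validated estimator has no limit. Adding a second, irrelevant instrument makes it converge to $\cos(\pi z)+\cos(2\pi z)/(1+c_0)$. This function lies in $I_0$, so the moment restrictions cannot reveal the discrepancy.

**Corollary 4.1.** *Let $p\le q$ and $a_n=c_0\delta_n$. Fix a law of $(Z,W)$, kernels, and bandwidths as in Assumptions 3.1 and 3.2, and fix a bounded $\varphi\in\mathcal N(K)^\perp$. Then $\hat\varphi_{\hat\alpha}$ is consistent for $\varphi$ under every error distribution allowed by Assumption 3.1 if and only if the completeness condition holds.*

The next result shows that the failure does not depend on stopping the search exactly at $c_0\delta_n$. It also gives a repair.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold.*

1. *If $a_n/\delta_n\to\infty$, then $\|\hat\varphi_{\hat\alpha}-\varphi_1\|\xrightarrow{p}0$.*
2. *If $a_n=O(\delta_n)$, $p\le q$, and $\mu\neq0$, then $\hat\alpha=O_P(\delta_n)$ and*
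$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Pr\big(\|\hat\varphi_{\hat\alpha}-\varphi_1\|\le\eta\big)=0.$$

Since $\delta_n$ is known, the choice $a_n=\delta_n\log(1/\delta_n)$ is feasible, and it restores consistency for $\varphi_1$.

## 5 Conclusion

In a nonidentified model, the rule that chooses the penalty also helps to choose the estimand. For the kernel Tikhonov estimator, $V$-fold validation of the moments favors solutions that predict the outcome well. With at least as many instruments as regressors, the best approximation interpretation survives under unrestricted endogeneity if the model is complete or the search stays well above the noise level, and it can fail otherwise.

Our results concern limits and give no rates. They do not cover separate bandwidths for $Z$ and $W$, or the leave-one-out criterion used in the simulations of Babii and Florens (2024).

# APPENDIX

## A.1 Auxiliary Results

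Assumptions 3.1 and 3.2 are in force throughout. Write $h=h_n$, $\delta=\delta_n$, and $\mathbb E_n$ for the sample mean. Constants in $\lesssim$ do not depend on $n$ or on the resolutions $b$ and $j$ used below. In a bound stated for all vectors, the $o_P$ and $O_P$ factors do not depend on the vector.

**Notation.** Put $\xi=h^{-p}k_z((Z-\cdot)/h)\in\mathcal E$ and $\omega=h^{-q}k_w((W-\cdot)/h)\in\mathcal H$. Define smoothing operators by $S\phi(Z)=\langle\xi,\phi\rangle$ and $T\psi(W)=\langle\omega,\psi\rangle$. They are self-adjoint, uniformly bounded, and converge strongly to the identity. We have
$$\hat K\phi=\mathbb E_n[S\phi(Z)\omega],\quad \hat r=\mathbb E_n[Y\omega],\quad \bar K:=\mathbb E\hat K=TKS,\quad \bar r:=\mathbb E\hat r=Tr.$$
Also $\|\omega\|^2=n\delta\,\tau(W)$, where $0\le\tau\le1$ and $\int(1-\tau)\to0$, and the analogous statement holds for $\xi$. Since $K$ is Hilbert–Schmidt and $nh^{p+q}\to\infty$,
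$$\|\hat K-K\|+\|\bar K-K\|+\|\hat r-r\|+\|\bar r-r\|=o_P(1). \tag{A.1}$$
Put
$$A=\frac{\hat K}{\sqrt\delta},\quad \bar A=\frac{\bar K}{\sqrt\delta},\quad G=A-\bar A,\quad e(\phi)=\frac{\hat r-\bar r}{\sqrt\delta}-G\phi,\quad \|w\|_A=\|w\|+\|Aw\|.$$
The range of $K^*$ is dense in $\mathcal N(K)^\perp$. So for $g\in\mathcal N(K)^\perp$ and $\epsilon>0$ there is $C$ with
$$|\langle g,w\rangle|\le\epsilon\|w\|+C\|Kw\|\qquad\text{for all }w. \tag{A.2}$$
By (A.1), this implies $\langle g,w\rangle=o_P(1)\|w\|_A$ for all $w$.

**Two inequalities.** Let $y=\sum_iy_i$ be a sum of independent centered elements of a separable Hilbert space, with covariance operator $\Sigma$. Expanding the square gives
$$\mathbb E\big(\|y\|^2-\mathrm{tr}\,\Sigma\big)^2\le\sum_i\mathbb E\|y_i\|^4+2\|\Sigma\|\,\mathrm{tr}\,\Sigma. \tag{A.3}$$
If the $y_i$ are also identically distributed with $\|y_i\|\le\kappa$, Talagrand's inequality (Giné and Nickl, 2016, Section 3.3) states that, with probability at least $1-2e^{-x}$,
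$$\big|\|y\|-\mathbb E\|y\|\big|\le C\Big(\sqrt{(\|\Sigma\|+\kappa\,\mathbb E\|y\|)\,x}+\kappa x\Big), \tag{A.4}$$
where $C$ is universal. We combine it with the fact that the unit sphere of $\mathbf R^N$ has a $1/4$-net of at most $9^N$ points. The norm of a linear map or a quadratic form is at most twice its maximal size on such a net.

**Piecewise polynomials.** Fix an integer $\ell>\max(s,3p,3q)$. For $d\in\{p,q\}$ and $1/b\in\mathbf N$, let $\Pi(b)$ be the orthogonal projection of $L_2([0,1]^d)$ on piecewise polynomials of degree less than $\ell$ on cubes of side $b$. Its rank is of order $b^{-d}$, and $\|g\|_\infty\lesssim b^{-d/2}\|g\|$ on its range. Moreover,
$$\|K(I-\Pi(b))\|_{HS}\lesssim b^s,\qquad\|(I-\Pi(b))S\|\lesssim(b/h)^\ell,\qquad\|(I-S)\Pi(b)\|\lesssim(h/b)^{1/2}. \tag{A.5}$$
The first bound is Taylor's theorem. The second is the Bramble–Hilbert lemma combined with $\|\partial^\nu S\phi\|\lesssim h^{-|\nu|}\|\phi\|$. The third follows from Minkowski's inequality, because a piecewise polynomial extended by zero satisfies $\|g(\cdot+t)-g\|^2\lesssim(|t|/b)\|g\|^2$.

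Put $\Pi_j=\Pi(2^{-j}/\lceil1/h\rceil)$ for $j\geq0$, and $\Pi_{-1}=0$. Then $\Pi_jS\phi\to S\phi$ uniformly as $j\to\infty$, and
$$\|(\Pi_j-\Pi_{j-1})S\phi\|\lesssim\min\{\|S\phi\|,2^{-j\ell}\|\phi\|\}\le2^{-j\ell/2}\sqrt{\|S\phi\|\|\phi\|}. \tag{A.6}$$
The same holds for $T$.

The first lemma removes the smoothing bias and shows that the signal occupies few directions.

**Lemma A.1.** *(i) For every $\phi\in\mathcal E$ there is a nonrandom sequence $\phi^\circ\to\phi$ with $\|\bar K\phi^\circ-TK\phi\|=o(\sqrt\delta)$.*

*(ii) There are nonrandom orthogonal projections $B$ on $\mathcal H$ and $B'$ on $\mathcal E$ such that $I-B$ and $I-B'$ have rank $o(h^{-p})$ and $\|B\bar A\|_{HS}+\|\bar AB'\|_{HS}\lesssim\log^s(1/h)$.*

*Proof.* (i) Take $b\asymp h$ so large that $\Pi=\Pi(b)$ satisfies $\|(I-S)\Pi\|\le1/2$. Then $\Pi Sg=\Pi(I-S)\phi$ has a solution $g$ in the range of $\Pi$, with $\|g\|\le2\|(I-S)\phi\|\to0$. For $\phi^\circ=\phi+g$ we have $\Pi(S\phi^\circ-\phi)=0$. Hence $\|K(S\phi^\circ-\phi)\|\lesssim h^s\|S\phi^\circ-\phi\|=o(\sqrt\delta)$.

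(ii) Take $b\asymp h\log(1/h)$. The operator $TK\Pi(b)S$ has rank $o(h^{-p})$ and lies within $O(b^s)$ of $\bar K$ in Hilbert–Schmidt norm. Let $B$ project on the orthogonal complement of its range, and let $B'$ project on its null space. □

**Lemma A.2.** *(i) If $p\le q$, then $\|G\phi\|^2\le O_P(1)\|S\phi\|\|\phi\|$ for all $\phi$. In particular, $\|G\|=O_P(1)$.*

*(ii) If $p>q$, then $\|T\psi\|\le o_P(1)(\|\psi\|+\|A^*\psi\|)$ for all $\psi$.*

*Proof.* (i) Put $\mathbb Gg=\delta^{-1/2}(\mathbb E_n-\mathbb E)[g(Z)\omega]$, so that $G=\mathbb GS$. Let $N_j\asymp2^{jp}h^{-p}$ be the rank of $\Pi_j$. For a unit vector $g$ in its range, (A.4) applies to $y=\mathbb Gg$ with
$$\kappa\lesssim\sqrt{N_j/n},\qquad\|\Sigma\|\lesssim h^q,\qquad\mathbb E\|y\|\lesssim1.$$
The second bound holds because $f_{ZW}$ is bounded. A union bound over a net and integration of the tail give
$$\mathbb E\|\mathbb G\Pi_j\|\lesssim1+\sqrt{h^qN_j}+\sqrt{N_j^3/n}\lesssim2^{3jp/2},$$
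since $p\le q$ and $nh^{3p}\to\infty$. Now sum over $j$, using (A.6) and $\ell>3p$.

(ii) Exchange the roles of $Z$ and $W$. Put $\tilde\delta=\int k_z^2/(nh^p)$ and $\mathbb Fg=\tilde\delta^{-1/2}B'(\mathbb E_n-\mathbb E)[g(W)\xi]$. The bounds above hold for $\mathbb F$ with $p$ and $q$ exchanged, so $\mathbb E\|\mathbb F(I-\Pi_j)T\|\lesssim2^{-j}$.

Fix $j$. Uniformly over unit vectors $g$ in the range of $\Pi_j$, we have $\mathbb E\|\mathbb Fg\|^2=\mathbb Eg(W)^2+o(1)$. Indeed, the boundary effect is $o(1)$, centering costs $O(h^p)$, and the projection $B'$ costs $O(h^p)\,\mathrm{rank}(I-B')=o(1)$.

At $x=3N_j\asymp h^{-q}$, the right side of (A.4) tends to zero, because $h^{p-q}\to0$ and $nh^{3q}\to\infty$. Integrating (A.4) also gives $\mathrm{Var}\|\mathbb Fg\|\to0$. By a net argument, the quadratic form $\|\mathbb Fg\|^2-\mathbb Eg(W)^2$ has norm $o_P(1)$ on the range of $\Pi_j$. Since $f_W$ is bounded below, with probability tending to one,
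$$\|T\psi\|\lesssim\|\mathbb FT\psi\|+\big(\|\mathbb F(I-\Pi_j)T\|+2^{-j}\big)\|\psi\|\qquad\text{for all }\psi.$$
Finally, $\mathbb FT=(\delta/\tilde\delta)^{1/2}B'(A^*-\bar A^*)$, so
$$\|\mathbb FT\psi\|\lesssim h^{(p-q)/2}\big(\|A^*\psi\|+\log^s(1/h)\|\psi\|\big).$$
Let $n\to\infty$ and then $j\to\infty$. □

**Lemma A.3.** *(i) For every bounded nonrandom sequence $\phi=\phi_n$,*
$$\|e(\phi)\|^2=R(S\phi)+o_P(1),\qquad\langle e(\phi),\psi\rangle^2\le O_P(1)\|T\psi\|\|\psi\|\quad\text{for all }\psi.$$
*If $p\le q$, then also $\|(I-B)e(\phi)\|+\|\bar A^*Be(\phi)\|=o_P(1)$.*

*(ii) Let $p\le q$ and $\phi\in\mathcal E$. There is a random $\rho\in\mathcal E$ such that*
$$\langle e(\phi^\circ),Aw\rangle=\langle D(\phi)+\rho,w\rangle+o_P(1)\|w\|_A\qquad\text{for all }w,$$
*where $\|\rho\|=O_P(h^{(q-p)/2})$, $\|\bar A\rho\|=o_P(1)$, and $\langle\rho,g\rangle=o_P(1)$ for each fixed $g$.*

*Proof.* (i) Put $u=Y-S\phi(Z)$. Then $\mathbb Eu^4\lesssim h^{-p}$ and
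$$\mathbb E[u^2g(W)]\lesssim\textstyle\int g\qquad\text{for all }g\ge0. \tag{A.7}$$
Put $x=u\omega/\sqrt{n\delta}$, and let a tilde denote centering, so that $e(\phi)=n^{-1/2}\sum_i\tilde x_i$. By (A.7), $\mathbb E\langle x,\psi\rangle^2\lesssim h^q\|\psi\|^2$. The covariance $\Sigma$ of $e(\phi)$ therefore satisfies
$$\|\Sigma\|\lesssim h^q,\qquad\mathrm{tr}\,\Sigma=\mathbb E[u^2\tau(W)]+O(h^q)=R(S\phi)+o(1).$$
The first claim follows from (A.3).

On the range of $\Pi_j$, the functional $g\mapsto\delta^{-1/2}(\mathbb E_n-\mathbb E)[ug(W)]$ has expected squared norm $\lesssim h^q\,\mathrm{rank}\,\Pi_j\lesssim2^{jq}$. Its value at $T\psi$ is $\langle e(\phi),\psi\rangle$, so the second claim follows from (A.6). The last claim follows from $\|\Sigma\|\lesssim h^q$ and Lemma A.1(ii).

(ii) Use the same notation with $\phi^\circ$ in place of $\phi$, and write $e=e(\phi^\circ)$. By (i), $\langle e,Aw\rangle=\langle G^*Be,w\rangle+o_P(1)\|w\|_A$. Define the operator $Xv=Sv(Z)\,\omega/\sqrt{n\delta}$. Then $\|X\|_{HS}^2\lesssim h^{-p}$, $\mathbb E\|Xv\|^2\lesssim\|v\|^2$, and
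$$G^*Be=\frac1n\sum_i\tilde X_i^*B\tilde x_i+\rho_0,\qquad\rho_0=\frac1n\sum_{i\ne j}\tilde X_i^*B\tilde x_j .$$

The first sum has variance $O(1/(nh^p))$. Its mean is $\mathbb E[\xi u\,\tau_B(W)]+O(h^q)$, where $\tau_B(W)=\|B\omega\|^2/(n\delta)\in[0,1]$. We have
$$\textstyle\int(1-\tau_B)\lesssim\int(1-\tau)+h^q\,\mathrm{rank}(I-B)\to0.$$
By (A.7) and the Cauchy–Schwarz inequality, $\mathbb E[Sv(Z)u(1-\tau_B(W))]\to0$ uniformly over $\|v\|\le1$. Since $\mathbb E[\xi u]=SD(S\phi^\circ)\to D(\phi)$, the first sum is $D(\phi)+o_P(1)$.

For the second sum, $\mathbb E\langle\rho_0,v\rangle^2\le2\|\Sigma\|\,\mathbb E\|Xv\|^2\lesssim h^q\|v\|^2$. Summing the first inequality over an orthonormal basis gives $\mathbb E\|\rho_0\|^2\lesssim h^{q-p}$. By Lemma A.1(ii), both $(I-B')\rho_0$ and $\bar AB'\rho_0$ are $o_P(1)$. Take $\rho=B'\rho_0$. □

## A.2 Proofs of Main Results

Put $R_1=R(\varphi_1)$. For $\phi\in I_0$, put $\hat e(\phi)=\delta^{-1/2}(\hat r-\hat K\phi^\circ)$. By Lemma A.1(i), $\hat e(\phi)=e(\phi^\circ)+o(1)$, and hence $\|\hat e(\varphi_1)\|^2\xrightarrow{p}R_1$. The normal equations read
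$$(cI+A^*A)(\hat\varphi_{c\delta}-\phi^\circ)=A^*\hat e(\phi)-c\phi^\circ . \tag{A.8}$$
Comparing the Tikhonov objective at $\hat\varphi_\alpha$ and at $\varphi_1^\circ$ gives
$$\|\hat K\hat\varphi_\alpha-\hat r\|^2+\alpha\|\hat\varphi_\alpha\|^2\le\delta\|\hat e(\varphi_1)\|^2+\alpha\|\varphi_1^\circ\|^2. \tag{A.9}$$
For $\alpha\le\alpha'$,
$$\hat\varphi_{\alpha'}=F\hat\varphi_\alpha,\qquad F=I-(\alpha'-\alpha)(\alpha'I+\hat K^*\hat K)^{-1},\qquad \frac{\alpha}{\alpha'}I\le F\le I. \tag{A.10}$$
Since $(I-F)^2\le I-F^2$, it follows that
$$\|\hat\varphi_\alpha-\hat\varphi_{\alpha'}\|^2\le\|\hat\varphi_\alpha\|^2-\|\hat\varphi_{\alpha'}\|^2. \tag{A.11}$$
If $p\le q$ and $c$ is fixed, then (A.8), Lemma A.3(ii), and (A.2) show that $v=\hat\varphi_{c\delta}-\phi^\circ$ satisfies
$$c\langle v,w\rangle+\langle Av,Aw\rangle=\big\langle P_0(D(\phi)-c\phi)+\rho,\,w\big\rangle+o_P(1)\|w\|_A\quad\text{for all }w. \tag{A.12}$$

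*Proof of Theorem 3.1.* **Part 1.** By (A.8), $\hat\varphi_{c\delta}-\varphi_1^\circ=A^*\psi-w$, where $\psi=(cI+AA^*)^{-1}\hat e(\varphi_1)$ and $w=c(cI+A^*A)^{-1}\varphi_1^\circ$. By (A.2),
$$c\|w\|^2+\|Aw\|^2=c\langle\varphi_1^\circ,w\rangle=o_P(1)\|w\|_A.$$
By Lemmas A.3(i) and A.2(ii),
$$c\|\psi\|^2+\|A^*\psi\|^2=\langle\hat e(\varphi_1),\psi\rangle=o_P(1)(\|\psi\|+\|A^*\psi\|).$$
Hence $w$ and $A^*\psi$ are both $o_P(1)$.

**Part 2.** Take $\phi=\varphi^c$ and $w=v$ in (A.12). The projection vanishes by (2), and $\rho=o_P(1)$. Therefore
$$\|\hat\varphi_{c\delta}-(\varphi^c)^\circ\|_A=o_P(1). \tag{A.13}$$

**Part 3.** Put $L=(cI+A^*A)^{-1}A^*$, so that $\|L\|\le1/(2\sqrt c)$. Condition on the design $(Z_i,W_i)_{i\le n}$. Then $\hat\varphi_{c\delta}=\bar\varphi+\sum_iy_i$, where $\bar\varphi$ is the conditional mean and
$$y_i=\frac{Y_i-\mathbb E[Y_i|Z_i,W_i]}{n\sqrt\delta}\,L\omega_i .$$
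The conditional covariance $\Sigma$ of $\sum_i y_i$ lies between two positive multiples of $h^qL\hat\Omega L^*$, where $\hat\Omega=\mathbb E_n[\omega\otimes\omega]$. Since $nh^{2q}\to\infty$, we have $\|\hat\Omega-Tf_WT\|=o_P(1)$. Thus $\|\Sigma\|=O_P(h^q)$ and
$$h^q\big(\|TL^*\|_{HS}^2-o_P(1)\|L\|^2_{HS}\big)\lesssim\mathrm{tr}\,\Sigma\le O_P(h^q)\|L\|_{HS}^2. \tag{A.14}$$

We compare $L$ with $L_0=(cI+G^*G)^{-1}G^*$ through the identity
$$L-L_0=c(cI+A^*A)^{-1}\bar A^*(cI+GG^*)^{-1}-L\bar AL_0.$$
By Lemma A.1(ii), the right side is the sum of an operator of rank $o(h^{-p})$ and one of Hilbert–Schmidt norm $O(\log^s(1/h))$. As $\|L-L_0\|\le c^{-1/2}$, this yields $\|L-L_0\|_{HS}^2=o(h^{-p})$. Moreover,
$$\|L_0\|_{HS}\le\frac{\|G\|_{HS}}c=O_P(h^{-p/2}),\qquad\|TL_0^*\|_{HS}\ge\frac{\|TG\|_{HS}}{c+\|G\|^2}.$$
Apply (A.3) to $h^{p/2}TG$ in the space of Hilbert–Schmidt operators. Its summands have norm $O(n^{-1/2})$, and its covariance has norm $O(h^{p+q})$. Therefore
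$$h^p\|TG\|_{HS}^2=\frac{h^p\,\mathbb E[\|\xi\|^2\|T\omega\|^2]}{n\delta}+o_P(1)\xrightarrow{p}\frac{\int k_z^2\int(k_w*k_w)^2}{\int k_w^2}>0 .$$
Since $p=q$ and $\|G\|=O_P(1)$, (A.14) shows that $\mathrm{tr}\,\Sigma$ and $1/\mathrm{tr}\,\Sigma$ are both $O_P(1)$.

Given $E$, let $E_1$ be spanned by $E$, $(cI+A^*A)^{-1}E$, and $\bar\varphi$. It depends only on the design and has dimension at most $2\dim E+1$. The projection of $\sum_i y_i$ on $E_1$ is thus $o_P(1)$. The conditional fourth moments of the $y_i$ sum to $O(1/n)$, so (A.3) gives $\mathrm{dist}(\hat\varphi_{c\delta},E_1)^2=\mathrm{tr}\,\Sigma+o_P(1)$.

For $\alpha\le c\delta$, the contraction $F$ in (A.10) maps $\hat\varphi_\alpha$ to $\hat\varphi_{c\delta}$ and $E$ into $E_1$. Hence
$$\inf_{0<\alpha\le c\delta}\mathrm{dist}(\hat\varphi_\alpha,E)^2\ge\mathrm{tr}\,\Sigma+o_P(1).$$
The claim follows because $\Sigma$ does not depend on $E$. □

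All preceding results apply to each training sample, with noise level $\delta_t=\delta_nV/(V-1)$, and to each validation fold, with noise level $\delta_v=V\delta_n$. Put
$$Q(\phi)=\delta_v^{-1}\|\bar r-\bar K\phi\|^2+R(S\phi),\qquad\bar Q(\alpha)=\frac1V\sum_{k=1}^VQ(\hat\varphi^{-k}_\alpha).$$

**Lemma A.4.** *Let $p\le q$.*

*(i) For each $c>0$, $CV(\alpha)/\delta_v=\bar Q(\alpha)+o_P(1)(1+\bar Q(\alpha))$ uniformly over $\alpha\ge c\delta_t$.*

*(ii) There is $\Lambda_n=O_P(1)$, not depending on $c$, such that for each $c\ge1$,*
$$\bar Q(c\delta_t)\le R_1-2\|\mu\|^2/c+\Lambda_nc^{-3/2}+o_P(1).$$

*(iii) If $p<q$, then $\bar Q(c\delta_t)\xrightarrow{p}R(\varphi^c)$ for each $c>0$.*

*Proof.* It suffices to treat one fold.

(i) By (A.9), the training fits with $\alpha\ge c\delta_t$ are uniformly $O_P(1)$, so we may restrict attention to fits of norm at most a constant $C$. By (A.11), these fits have an $\epsilon$-net of at most $C^2/\epsilon^2+1$ points, determined by the training sample.

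Let $e$, $G$, and $\bar A$ refer to the validation fold. The criterion at $\phi$, divided by $\delta_v$, is $\|a(\phi)+e(\phi)\|^2$, where
$$a(\phi)=\delta_v^{-1/2}(\bar r-\bar K\phi)=\bar A(\varphi_1^\circ-\phi)+o(1).$$
Conditionally on the training sample, Lemma A.3(i) applies at every net point $\phi'$. For a fit $\phi$ within $\epsilon$ of $\phi'$, we have $\|e(\phi)-e(\phi')\|\le\epsilon\|G\|$. Hence $\big|\|e(\phi)\|^2-R(S\phi)\big|\le\epsilon\,O_P(1)+o_P(1)$, where the $O_P(1)$ factor does not depend on $\epsilon$. Also,
$$|\langle a(\phi),e(\phi)\rangle|\le\|a(\phi)\|\big(\epsilon\|G\|+\|(I-B)e(\phi')\|\big)+\|\varphi_1^\circ-\phi\|\,\|\bar A^*Be(\phi')\|+o_P(1).$$
Let $n\to\infty$ and then $\epsilon\to0$.

(ii) Now let $A$, $\bar A$, and $G$ refer to the training sample. Take $\phi=\varphi_1$ in (A.12) and put $t=\mu^\circ+\rho$. This vector does not depend on $c$. By Lemmas A.1–A.3,
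$$\|t\|_A=O_P(1),\qquad\|\bar At\|=o_P(1),\qquad\langle D(\varphi_1),t\rangle\xrightarrow{p}\|\mu\|^2.$$
With $w=v-t/c$, equation (A.12) becomes
$$c\|w\|^2+\|Aw\|^2=-c^{-1}\langle At,Aw\rangle+o_P(1)\|w\|_A.$$
So $\sqrt c\|w\|$ and $\|Aw\|$ are at most $\|At\|/c+o_P(1)$. Using $\|\bar Aw\|\le\|Aw\|+\|G\|\|w\|$, we obtain, for some $\Lambda_n'=O_P(1)$ not depending on $c$,
$$\|v\|+\|\bar Av\|\le\frac{\Lambda'_n}c+o_P(1),\qquad\langle D(\varphi_1),v\rangle\ge\frac{\|\mu\|^2}c-\frac{\Lambda_n'}{c^{3/2}}+o_P(1).$$
By (1) and Lemma A.1(i), every random $v$ with $\|v\|+\|\bar Av\|=O_P(1)$ satisfies
$$Q(\varphi_1^\circ+v)=R_1-2\langle D(\varphi_1),v\rangle+\langle f_ZSv,Sv\rangle+\frac{\|\bar Av\|^2}{V-1}+o_P(1). \tag{A.15}$$
The claim follows.

(iii) By (A.13) and $\|G\|=O_P(1)$, the difference $v$ between the fit and $(\varphi^c)^\circ$ satisfies $\|v\|+\|\bar Av\|=o_P(1)$. Now use Lemma A.1(i). □

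*Proof of Theorems 4.1 and 4.2.*

**Step 1: a sufficient condition for consistency.** We claim that $\hat\varphi_{\hat\alpha}\xrightarrow{p}\varphi_1$ whenever
$$\|\hat\varphi_{\hat\alpha}\|\le\|\varphi_1\|+o_P(1). \tag{A.16}$$
This is clear if $\varphi_1=0$. Otherwise $r\ne0$. By (A.9) and (A.1), $CV(\max(a_n,\delta_n))=o_P(1)$. On the other hand, $CV(\alpha)\xrightarrow{p}\|\alpha(\alpha I+KK^*)^{-1}r\|^2>0$ uniformly on each interval $[\epsilon,1]$. Hence $\hat\alpha=o_P(1)$.

Now (A.9), (A.1), and (A.16) give $\|K(\hat\varphi_{\hat\alpha}-\varphi_1)\|=o_P(1)$. By (A.2) with $g=\varphi_1$,
$$\|\hat\varphi_{\hat\alpha}-\varphi_1\|^2=\|\hat\varphi_{\hat\alpha}\|^2-\|\varphi_1\|^2+o_P(1)=o_P(1).$$

By (A.9), condition (A.16) holds if $\hat\alpha/\delta_n\xrightarrow{p}\infty$. This proves Theorem 4.2(1). By (A.11), it also holds if $a_n=c_0\delta_n$ and $\hat\varphi_{c_0\delta_n}\xrightarrow{p}\varphi_1$. In view of Theorem 3.1 and (2), this proves Theorem 4.1(1) for $p\ne q$.

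**Step 2: consequences of optimality.** From now on, $p\le q$ and $a_n=O(\delta_n)$. Put $\hat c=\hat\alpha/\delta_t$ and $\phi_k=\hat\varphi_{\hat\alpha}^{-k}$. Fix $c_*>0$. The statements in this step hold on the event $\hat c\ge c_*$. By Lemma A.4,
$$\bar Q(\hat\alpha)\le\bar Q(c\delta_t)+o_P(1) \tag{A.17}$$
for every sufficiently large fixed $c$. If $p<q$, this holds for every fixed $c$ with $c\delta_t\ge a_n$.

In particular $Q(\phi_k)=O_P(1)$. As $\phi_k=O_P(1)$ by (A.9), we get $\|K\phi_k-r\|=o_P(1)$. Then (A.2) yields
$$\langle g,\phi_k-\phi\rangle=o_P(1)\qquad\text{for }g\in\mathcal N(K)^\perp,\ \phi\in I_0. \tag{A.18}$$
Together with (A.9), this gives $\|\phi_k-\varphi_1\|^2\le R_1/c_*+o_P(1)$. Hence, by (1),
$$\bar Q(\hat\alpha)\ge R_1-2\|D(\varphi_1)\|\sqrt{R_1/c_*}+o_P(1). \tag{A.19}$$

**Step 3: $\mu\ne0$.** Given $\epsilon>0$, Lemma A.4(ii) provides a large $c$ such that $\bar Q(c\delta_t)\le R_1-\|\mu\|^2/c$ with probability at least $1-\epsilon$ for all large $n$. Choose $c_*$ with $2\|D(\varphi_1)\|\sqrt{R_1/c_*}<\|\mu\|^2/c$. Then (A.17) and (A.19) give $\limsup_n\Pr(\hat c\ge c_*)\le\epsilon$. Thus $\hat\alpha=O_P(\delta_n)$.

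If $p=q$, Theorem 3.1(3) with $E=\mathrm{span}\{\varphi_1\}$ gives Theorem 4.2(2). It also gives Theorem 4.1(3), because a compact set lies within $\eta$ of some finite-dimensional subspace.

If $p<q$, then on the event $\hat\alpha\le C\delta_n$, (A.11) and Theorem 3.1(2) give $\|\hat\varphi_{\hat\alpha}\|\ge\|\varphi^C\|+o_P(1)$. Since $\|\varphi^C\|>\|\varphi_1\|$, Theorem 4.2(2) follows.

In the remaining steps $a_n=c_0\delta_n$. We take $c_*=c_0(V-1)/V$, so that $\hat c\ge c_*$ always.

**Step 4: $\mu\ne0$ and $p<q$.** By (A.17) and Lemma A.4(iii), $\bar Q(\hat\alpha)\le R(\varphi^{c_*})+o_P(1)$. Fix $c>c_*$. On the event $\hat c\ge c$, (A.11) and Theorem 3.1(2) give $\|\phi_k\|\le\|\varphi^c\|+o_P(1)$. On this event, by (1), (2), (A.18), and the Cauchy–Schwarz inequality,
$$\begin{aligned}Q(\phi_k)&\ge R(\varphi^c)-2\langle D(\varphi^c),\phi_k-\varphi^c\rangle+o_P(1)\\&=R(\varphi^c)-2c\langle\varphi^c,\phi_k-\varphi^c\rangle+o_P(1)\\&\ge R(\varphi^c)+o_P(1).\end{aligned}$$
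Since $R(\varphi^c)>R(\varphi^{c_*})$, the event has probability tending to zero. Hence $\hat\alpha/\delta_n\xrightarrow{p}c_0$. By (A.10), $\|\hat\varphi_{\hat\alpha}-\hat\varphi_{c_0\delta_n}\|=o_P(1)$, and Theorem 4.1(2) follows from Theorem 3.1(2).

**Step 5: $\mu=0$ and $p=q$.** Letting $c$ grow in (A.17) and Lemma A.4(ii) gives $\bar Q(\hat\alpha)\le R_1+o_P(1)$. Put $v_k=\phi_k-\varphi_1^\circ$. Since $D(\varphi_1)\in\mathcal N(K)^\perp$, (A.18) shows that the linear term in (A.15) is $o_P(1)$. The two quadratic terms are nonnegative, so $\|Sv_k\|+\|\bar Av_k\|=o_P(1)$ for every $k$.

In the $k$th training sample, Lemma A.2(i) now gives $\|Gv_k\|=o_P(1)$, and hence $\|Av_k\|=o_P(1)$. Take the inner product of (A.8) with $v_k$ and divide by $\hat c$. By (A.18),
$$\|v_k\|^2\le c_*^{-1}\|\hat e(\varphi_1)\|\|Av_k\|+|\langle\varphi_1^\circ,v_k\rangle|=o_P(1).$$
Thus the training fits converge to $\varphi_1$. By Theorem 3.1(3), applied to a training sample, this forces $\Pr(\hat c\le c)\to0$ for every $c$. Step 1 completes the proof of Theorem 4.1(1). □

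*Proof of Corollary 4.1.* Under completeness, $\mu=0$ and Theorem 4.1(1) applies. Otherwise, take $0\ne v\in\mathcal N(K)$ and put $g=\mathrm{sign}\,v$. Let
$$U=g(Z)-\mathbb E[g(Z)|W]+\varepsilon,$$
with $\varepsilon$ standard normal and independent of $(Z,W)$. Assumption 3.1 holds and $\varphi_1=\varphi$. Since $\mathbb E[v(Z)|W]=0$,
$$\langle\mu,v\rangle=\mathbb E[Uv(Z)]=\mathbb E|v(Z)|>0.$$
By Theorem 4.2(2), the estimator is inconsistent. □
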